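# A CONTRACTION ALGORITHM FOR THE TRAVELING SALESMAN PROBLEM WITH COSTS IN AN INTERVAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the symmetric traveling salesman problem with rational edge costs in an interval $[a;ta]$, where $a>0$ and $t>1$. The triangle inequality is not assumed. Under either goal, we find in deterministic polynomial time a tour whose cost differs from the optimum by at most $\frac{13}{80}(t-1)an$, where $n$ is the number of vertices. This is an $80/(13t+67)$-approximation for $Min\ TSP[a;ta]$. Together with the known $4/5$-approximation for $Max\ TSP$, it gives a $(52t+28)/(65t+15)$-approximation for $Max\ TSP[a;ta]$. For every $t>1$, these ratios exceed those of Nearest Neighbor and those derived from the $4/5$-approximation alone.

*Keywords*: Approximation algorithms; Performance ratio; Iterative rounding; Traveling salesman problem.

An instance of $Min\ TSP[a;ta]$ (resp. $Max\ TSP[a;ta]$) is a complete undirected graph $K_n$ with rational costs $a\le d(e)\le ta$. One looks for a Hamiltonian cycle, or tour, of least (resp. greatest) cost. As in Monnot [7], performance ratios lie between 0 and 1: an algorithm $A$ is an *$r$-approximation* if $\min\{A(I)/OPT(I),\,OPT(I)/A(I)\}\ge r$ on every instance $I$.

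Fisher et al. [4] proved that Nearest Neighbor has ratio $1/2$ for $Max\ TSP$. Monnot [7] determined its exact ratios on $[a;ta]$ under both goals. Better ratios follow from later work on $Max\ TSP$: it suffices to run the $4/5$-approximation of Dudycz et al. [2] on the weights $d-a$ or $ta-d$. Liu et al. [6] recently used a reduction of this kind for the sharpened triangle inequality. The guarantees compare as follows.

| | $Max\ TSP[a;ta]$ | $Min\ TSP[a;ta]$ |
|---|---|---|
| Nearest Neighbor [7] | $\frac{t+1}{2t}$ | $\frac{2}{t+1}$ |
| Derived from [2] | $\frac{4t+1}{5t}$ | $\frac{5}{t+4}$ |
| This paper | $\frac{52t+28}{65t+15}$ | $\frac{80}{13t+67}$ |

For minimization, the relative error drops from $(t-1)/2$ and $(t-1)/5$ to $13(t-1)/80$, which is below $(t-1)/6$. To obtain this through the above reduction, one would need a $27/32$-approximation for $Max\ TSP$.

When the only costs are 1 and 2, Papadimitriou and Yannakakis [8] obtained the ratio $6/7$, and Zhong [11] recently reached $10/11-\varepsilon$. Our ratio for arbitrary costs in $[1;2]$ is $80/93>6/7$. Zhong's theorem also applies to an interval after rounding the costs to two values. For minimization with very large $t$, of the order of one hundred and beyond, that route gives a better ratio than ours.

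Our algorithm keeps a fractional 2-factor in which certain small sets have cut value at least 1. When such a cut reaches 1, the set is replaced by a node of degree one, through which no cycle can pass. What remains at the end is half-integral and is rounded directly.

Several ideas are borrowed. Solving and simplifying a linear program repeatedly is the iterative rounding method of Jain [5]. Merging cycles along stars goes back to [8]. Trading an integral edge against the half-edges of odd cycles is used by Schalekamp et al. [9]. The passage from maximization to minimization is that of [7].

## 1. The contraction algorithm

A *network* $N$ is a complete graph with weights $w(e)\in[0,1]$ and the following additional data. Each node $v$ is either *ordinary*, with $b(v)=2$, or a *terminal*, with $b(v)=1$. Each terminal is *small* or *large*. Some disjoint sets of three ordinary nodes are marked as *blocks*.

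A *forest* will always mean an acyclic edge set with degree at most $b(v)$ at every node $v$. Its maximum weight is $opt(N)$. We write $\delta(S)$ for the set of edges leaving $S$, and $w(x)=\sum_e w(e)x_e$. We use three kinds of node sets:

- a *triple* consists of three ordinary nodes outside the blocks;
- a *short set* consists of 4, 5 or 6 ordinary nodes and splits no block;
- a *dozen* consists of $c$ small terminals and $12-4c$ ordinary nodes, with $0\le c\le3$, and splits no block.

The polytope $Q(N)$ is defined by

$$
\begin{aligned}
&(1.1)\qquad 0\le x\le 1,\quad x(\delta(v))=b(v)\ \text{for each node } v,\quad x(\delta(S))=2\ \text{for each block } S,\\
&(1.2)\qquad x(\delta(S))\ge2\ \text{for each triple } S,\\
&(1.3)\qquad x(\delta(S))\ge1\ \text{for each short set } S,\\
&(1.4)\qquad x(\delta(S))\ge1\ \text{for each dozen } S.
\end{aligned}
$$

Omitting (1.4) gives the polytope $Q^-(N)$.

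Let $S$ be a short set or a dozen. Let $P$ be the maximum weight of a forest inside $S$. For $v\in S$, let $P_v$ be the same maximum when $v$ must have degree at most $b(v)-1$. Then $P-1\le P_v\le P$.

The network $N/S$ is obtained by replacing $S$ with one terminal $s$. This terminal is small if $S$ consists of four ordinary nodes, and large otherwise. Its edges have weights
$$w(sr)=\max\Big\{0,\ \max_{v\in S}\big(w(vr)+P_v-P\big)\Big\}\in[0,1].$$

Every forest $F$ of $N/S$ *expands* to a forest of $N$ of weight $w(F)+P$. If $F$ uses an edge $sr$ of positive weight, replace it with the maximizing edge $vr$ and a forest attaining $P_v$. Otherwise, discard any edge at $s$ and insert a forest attaining $P$.

$[Contract]$
**input**: $K_n$ with $n\ge13$ and rational weights $w(e)\in[0,1]$;
**output**: a tour of $K_n$;

1. Let $N$ be the input, with all nodes ordinary and no blocks.
2. Find a vertex $x$ of $Q(N)$ maximizing $w(x)$.
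3. If (1.2) is tight for some triple, mark this triple as a block and go to 2.
4. If (1.3) or (1.4) is tight for some $S$, replace $N$ with $N/S$ and go to 2.
5. Round $x$ to a forest by Lemma 1.2.
6. Expand the contractions in reverse order, and join the resulting paths into a tour.

For the analysis, we give 13 *credits* to each ordinary node, 12 to each small terminal and 16 to each large terminal. Let $\Phi(N)$ be their total. One credit pays for a loss of weight $1/80$. The next two lemmas are proved in Sections 3 and 4.

**Lemma 1.1.** *Let $x\in Q(N)$, and let $S$ be a short set or a dozen with $x(\delta(S))=1$. Put $g=1/2$ for a short set, and $g=(3-c)/2$ for a dozen with $c$ terminals. Then some $x'\in Q(N/S)$ satisfies $w(x')\ge w(x)-P-g$.*

**Lemma 1.2.** *Let $x$ be a vertex of $Q(N)$ at which (1.2)–(1.4) are all strict. A forest of weight at least $w(x)-\Phi(N)/80$ can be found in polynomial time.*

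**Theorem 1.3.** *On inputs with $n\ge13$ and rational weights in $[0,1]$, the algorithm $[Contract]$ runs in polynomial time and returns a tour of weight at least $OPT_{max}-\frac{13}{80}n$.*

**Proof:** Since $n\ge13$, every tour belongs to the initial polytope. Step 3 keeps $x$ feasible, and Lemma 1.1 gives a feasible point after step 4.

A contraction releases at least $80g$ credits. It releases $52-12=40$ for four ordinary nodes, at least $65-16=49$ for five or six, and $13(12-4c)+12c-16=140-40c$ for a dozen. Hence the quantity
$$\max_{x\in Q(N)}w(x)+\sum P-\frac{\Phi(N)}{80},$$
where the sum is over the contractions already made, never decreases. It starts at $OPT_{max}-13n/80$ or more. By Lemma 1.2, the expanded forest weighs at least its final value. The edges that complete the tour have nonnegative weight.

There are $O(n)$ iterations, each with $O(n^{12})$ constraints. The numbers $P$ and $P_v$ are found by enumeration on at most twelve nodes. All weights remain in $[0,1]$ and keep the common denominator of the input. $\Diamond$

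In the next two theorems, instances with $n\le12$ are solved by enumeration.

**Theorem 1.4.** *For every $t>1$, $Max\ TSP[a;ta]$ has a deterministic polynomial-time $\frac{52t+28}{65t+15}$-approximation.*

**Proof:** Put $w=(d-a)/((t-1)a)$, and let $\theta n$ be the maximum $w$-weight of a tour. Run $[Contract]$ and the $4/5$-approximation of [2] for nonnegative weights, and keep the better tour. Its relative error for $d$ is at most
$$\frac{(t-1)\min\{13/80,\ \theta/5\}}{1+(t-1)\theta}.$$
This is largest at $\theta=13/16$, where it equals $13(t-1)/(65t+15)$. $\Diamond$

**Theorem 1.5.** *For every $t>1$, $Min\ TSP[a;ta]$ has a deterministic polynomial-time $\frac{80}{13t+67}$-approximation.*

**Proof:** Run $[Contract]$ with $w=(ta-d)/((t-1)a)$. Every tour $T$ satisfies $d(T)=n\,ta-(t-1)a\,w(T)$. By Theorem 1.3 and $OPT_{min}\ge an$, the returned tour costs at most
$$OPT_{min}+\frac{13}{80}(t-1)an\le\frac{13t+67}{80}\,OPT_{min}.\qquad\Diamond$$

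## 2. The half-integral solutions

Call a vector $x$ with $x(\delta(v))=b(v)$ *simple* if its entries are $0$, $1/2$ or $1$ and its half-edges form node-disjoint odd cycles. These cycles are its *rails*.

The edges of value 1 form paths and cycles, called *open* and *closed strings*. A node of a string that is not an end is an *inner* node. An ordinary node of a rail is an end of exactly one string, and a terminal on a rail belongs to no string. Summing the degrees shows that

$$(2.1)\qquad \text{the number of rails and the number of terminals have the same parity.}$$

A forest is *proper* if it lies in the support of $x$ and contains every open string with at least two edges. Its *loss* is $w(x)$ minus its weight.

**Lemma 2.1.** *Let $x$ be a vertex of the polytope defined by (1.1). One can construct a simple vector $x'$ and weights $w'$ in $[0,1]$ on the same nodes such that:*

1. *$w'(x')\ge w(x)$;*
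2. *each block lies within a string of $x'$, and $x'(\delta(S))=x(\delta(S))$ whenever $S$ splits no block;*
3. *each proper forest $F'$ for $x'$ yields a forest $F$ with $w(F)\ge w'(F')$.*

**Proof:** In a block $\{u,v,z\}$ the three inside values sum to 2. The edges from $z$ to the outside therefore have total value $x_{uv}$. Replace the inside edges with a new node $h$ joined to the three nodes, with $x_{hz}=1-x_{uv}$ and likewise for $u$ and $v$. Prescribe degree 1 at these four nodes.

This is an affine bijection onto a polytope given by $0\le x\le1$ and integer degree equations. Its vertices are known to be simple (see Balinski [1]). Indeed, the incidence vectors of the fractional edges are linearly independent, and no node meets exactly one such edge. So these edges form disjoint odd cycles and have value $1/2$.

If $h$ is on no such cycle, the block carries a path of two edges of value 1, and we leave it unchanged. Otherwise a cycle passes through, say, $u,h,v$. Then $x_{uv}=1$ and $x_{zu}=x_{zv}=1/2$, and each of $u,v$ has one half-edge to the outside. Move the outside half-edge of $u$ to $v$, and set $x'_{zu}=1$, $x'_{zv}=0$.

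This replaces $u,h,v$ on the cycle with the single node $v$. After all such replacements the cycle is still odd. Its length is at least 3, because $u,h,v$ did not form a triangle. Thus $x'$ is simple, and item 2 holds.

Put $\mu=\max\{w(zu),w(zv)\}$ and $w'(zu)=\mu$. Subtract $\mu-w(zv)$ from the weight of the moved half-edge, and $\mu-w(zu)$ from the weight of the other half-edge at $v$. The total weight is unchanged. Once all blocks are treated, raise negative weights to 0. This proves item 1.

For item 3, discard the half-edges of $F'$ with zero weight. In each modified block, $F'$ contains the path $z,u,v$ and at most one half-edge at $v$. If it contains the moved edge, restore that edge and use the path $z,v,u$. If it contains the other one, keep $z,u,v$. If it contains neither, use the heavier of these two paths. The result is a forest of $w$-weight $w'(F')$. $\Diamond$

We will round a simple vector by starting from its strings and adding edges of the rails. Suppose that a rail $R$ has not yet been treated. Two of its nodes form a *pair* if they are the ends of one path of the current forest $F$.

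For $v\in R$, let $M_v$ be the matching of $R$ that misses only $v$. Every cycle of $F\cup M_v$ alternates between edges of $M_v$ and paths joining pairs. If $uv$ is an edge of $R$, then $M_u$ and $M_v$ partition $R-uv$. Hence

$$(2.2)\qquad \max\{w(M_u),w(M_v)\}\ge\tfrac12w(R)-\tfrac12 .$$

**Lemma 2.2.** *Suppose that $R$ has at most two pairs, of which at most one is an edge of $R$. Then some $M_v$ can be added to $F$ without creating a cycle, with loss at most $1/2$ on $R$.*

**Proof:** By (2.2), it suffices to find an edge $uv$ of $R$ for which neither $M_u$ nor $M_v$ creates a cycle.

If a pair is an edge, take that edge. This pair then lies on no cycle, and the other pair cannot form a cycle alone. If no pair is an edge, a cycle must use both pairs and an edge of $R$ between them. Take such an edge if there is one, and any edge otherwise. $\Diamond$

## 3. The cost of a contraction

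Let $x\in Q^-(N)$, and let $S$ be a short set or a dozen with $x(\delta(S))=1$. Define $x'$ on $N/S$ by $x'_{sr}=\sum_{v\in S}x_{vr}$, keeping the other values. Each cut has the same value as its preimage, so $x'\in Q^-(N/S)$. The preimage of a dozen is a dozen, so $x\in Q(N)$ implies $x'\in Q(N/S)$.

Let $N_S$ be the network formed by $S$, its blocks and one new terminal $q$, with $w(vq)=P-P_v\in[0,1]$. By the definition of $P_v$, we have $opt(N_S)=P$. Let $\hat x$ agree with $x$ inside $S$, and put $\hat x_{vq}=\sum_{r\notin S}x_{vr}$. Then $\hat x\in Q^-(N_S)$. Since $w(sr)+w(vq)\ge w(vr)$, we obtain $w(x')+w(\hat x)\ge w(x)$, that is,

$$(3.1)\qquad w(x')\ge w(x)-P-\big(w(\hat x)-opt(N_S)\big).$$

Lemma 1.1 therefore follows by applying the next lemma to $N_S$.

**Lemma 3.1.** *Let $N$ have $m$ ordinary nodes and $c+1$ terminals, where $c\ge0$, and let $x\in Q^-(N)$.*

1. *If $c=0$ and $m\le6$, then $w(x)\le opt(N)+1/2$.*
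2. *If $m+4c\le12$, then $w(x)\le opt(N)+(3-c)/2$.*

**Proof:** We use induction on the number of nodes and then on the number of ordinary nodes outside blocks. We may take $x$ to be an optimal vertex. If a triple is tight, mark it as a block and apply induction.

Suppose that a short set $S$ is tight and that its complement is not a single terminal. The complement then has at least two nodes, so item 1 applies to $N_S$ by induction. By (3.1), contracting $S$ loses at most $1/2$. Item 2 follows by induction, since $c$ increases by 1 and $m$ decreases by at least 4. In item 1, the network $N/S$ has two terminals and at most two ordinary nodes. By (2.1), a vertex of $Q^-(N/S)$ has no rail. It is therefore a forest, and nothing more is lost.

In the remaining case, every tight inequality among (1.2) and (1.3) follows from a degree equation. So $x$ is a vertex of (1.1). By Lemma 2.1 we may assume that $x$ is simple, provided that we build a proper forest. Moreover:

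$$(3.2)\qquad\begin{array}{l}\text{if a nonempty union } X \text{ of strings has at most six nodes,}\\ \text{all ordinary, then } x(\delta(X))>1.\end{array}$$

The only exception is the complement of a single terminal, whose cut is 1.

*Item 1.* There is no closed string, and by (2.1) there is exactly one rail, of length $k\le7$. All its nodes but one are paired by strings. Number them cyclically $0,\dots,k-1$, with $0$ unpaired.

A cycle created by $M_1$ or $M_2$ avoids the nodes 0 and 1. It uses one matching edge or two consecutive ones. Its node set thus has cut 1 and misses the ordinary node 1, contrary to (3.2). Both matchings are therefore usable, and (2.2) applies.

*Item 2.* By item 1, we may assume that (3.2) has no exception. Thus a closed string has at least seven nodes. A string whose ends are adjacent on a rail, which we call a *loop*, has at least five inner nodes. There are at most $13-3c$ nodes, and (2.1) leaves four cases.

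*(a) No rail.* If $c=3$, then $x$ is a forest. If $c=1$, there is at most one closed string, and opening it loses at most 1.

*(b) $c=2$ and one rail.* Since $m\le4$, there is no closed string, no loop, and at most two pairs. Lemma 2.2 gives loss at most $1/2$.

*(c) $c=1$ and two rails, or $c=0$ and three rails.* At most four nodes are off the rails, so there is no closed string and no loop. It suffices to lose at most $1/2$ on each rail. We treat the triangles last, since Lemma 2.2 always applies to them. The other rails, if any, are one pentagon, one heptagon, or two pentagons.

Lemma 2.2 applies to a single pentagon. With a heptagon, all nodes are on rails. Three pairs on it would contradict (3.2), so Lemma 2.2 applies again.

With two pentagons, all nodes are again on rails. At most four strings join the pentagons. Otherwise $c=0$, and the two ordinary nodes of the remaining triangle would be the ends of a loop.

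If exactly four strings join them, the first pentagon has no pair. Apply (2.2) to an edge between two of its four attachment nodes. If at most three strings join them, apply Lemma 2.2 to the first pentagon. In both cases at most three joining strings are extended, so at most one new pair appears on the second pentagon. Its old pairs are not rail edges, and Lemma 2.2 applies to it.

*(d) $c=0$ and one rail.* If there is a closed string, at most five ordinary nodes lie outside it. Open it and apply Lemma 2.2, losing at most $3/2$.

Otherwise, number the rail $0,\dots,k-1$ with $0$ unpaired, and write $i^*$ for the node paired with $i$. Call $i$ *bad* if $M_i$ creates at least two cycles. It suffices to find two adjacent nodes that are not bad. Then (2.2) and the deletion of at most one matching edge lose at most $3/2$.

If $k\le7$, the nodes 1 and 2 are not bad, because two cycles would require two loops and hence fourteen ordinary nodes.

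Let $k\ge9$. There is no loop, so every cycle uses at least two pairs. For $i\ne0$, the strings and $M_i$ contain a path from 0 to $i$. Its first edge leads to 1 if $i$ is even, and to $k-1$ if $i$ is odd. It uses at least one pair, and at most $(k-1)/2-4$ pairs if $i$ is bad. So for $k=9$ only 0 can be bad, and for $k=11$ only $0$, $1^*$ and $10^*$ can be bad. In both cases we are done.

For $k=13$, the bad even nodes other than 0 lie in $\{1^*,(1^*\pm1)^*\}$. The bad odd nodes lie in $\{12^*,(12^*\pm1)^*\}$. Suppose that they meet every edge of the path $1,\dots,12$. The only way to do so with at most three nodes of each parity is
$$\{1^*,(1^*\pm1)^*\}=\{2,4,6\},\qquad\{12^*,(12^*\pm1)^*\}=\{7,9,11\}.$$
The case $1^*=2$ gives a loop. If $1^*=4$, then $\{1,\dots,6\}$ is a union of strings with cut 1, contrary to (3.2). If $1^*=6$, the first equality gives $7^*\in\{2,4\}$, while the second gives $7^*\in\{6,8,10,12\}$. All three cases are impossible. $\Diamond$

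## 4. The final rounding

We use the following special case of the theorem of Edmonds and Johnson [3] on general matchings (see also [10, Chapters 35 and 36]).

**Theorem 4.1 ([3]).** *Let $H$ be a multigraph without self-loops and with edge prices $p\ge0$. Let $\mathcal C$ and $\mathcal T$ be disjoint node sets, with no edge inside $\mathcal T$. Suppose that $z\ge0$ has degree at least 1 at each node of $\mathcal C$ and at most 1 at each node of $\mathcal T$. Suppose also that*

$$(4.1)\qquad z(\{e: e\text{ meets }W\text{ and not }U\})\ge\frac{|W|-|U|+1}{2}$$

*for all $W\subseteq\mathcal C$ and $U\subseteq\mathcal T$ with $|W|-|U|$ odd. Then an edge set obeying the same degree bounds, of price at most $\sum_ep(e)z_e$, exists and can be found in polynomial time.*

**Proof of Lemma 1.2:** By Lemma 2.1 we may assume that $x$ is simple, and we build a proper forest. Property (3.2) holds without exception. By (1.4), no rail consists of three small terminals.

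Start with all strings. Delete one edge from each closed string. This costs at most 80 credits, and its nodes have at least $7\cdot13=91$.

A rail is either a *triangle* or *long*. A node of a long rail is *poor* if it is a terminal, or if its string is a single edge ending on a triangle. The other nodes of long rails are *rich*. Each poor ordinary node sets aside 3 credits for its triangle. Every node of a long rail then has at least 10 credits, and every rich node has 13.

A rail is *special* if it can be numbered cyclically $0,\dots,8$ so that strings join $\{1,2\}$ to $\{5,6\}$ and $\{3,4\}$ to $\{7,8\}$. A long rail is *active* if it is not special and has at least four rich nodes. We treat the active rails first, then the other long rails, and finally the triangles.

**Stage 1: the active rails.** Consider an active rail of length $k=2j+1$. Since it is odd, there are numbers $y_v$ with $w(uv)=y_u+y_v$ on all its edges. Number its nodes $0,\dots,k-1$ so that $y_0$ is least. Then $y_0\le1/2$. We call 0 the *root*.

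Let $A=M_0$, and let $B$ be the set of the other $j+1$ edges of the rail. We have $w(B)-w(A)=2y_0$. Adding $A$ to the current edge set thus gives loss $y_0$ on this rail. For $e\in B$, define
$$p(e)=\sum_{f\in A,\ f\text{ adjacent to }e}\frac{1+w(f)}2\;-\;w(e).$$

To *patch* with $e$ is to add $e$ and remove its adjacent $A$-edges. This loses at most $p(e)$. If $e$ has two adjacent $A$-edges $f,f'$, then $p(e)\ge(w(f)+w(f'))/2\ge0$. If $e$ is the edge $01$, then $p(e)\ge y_2-y_0\ge0$, and likewise for the other edge at the root. Finally, $p(B)=j-2y_0$, so

$$(4.2)\qquad y_0+\frac{p(B)}4=\frac j4+\frac{y_0}2\le\frac{10k+10}{80}.$$

Add the $A$-edges of all active rails, and let $\mathcal C$ be the set of cycles created. Each of them contains an $A$-edge, and all its rail nodes are rich.

The $A$-edges of a rail are linearly ordered, starting from the root. An interval of $r$ consecutive $A$-edges is *closed* if it is exactly the set of $A$-edges of some cycles of $\mathcal C$. The nodes of these cycles form a union of strings with cut 1. If these strings have $i$ inner nodes, then $2r+i\ge7$ by (3.2).

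Call a closed interval *critical* if each of its cycles has exactly two $A$-edges and $(r,i)\ne(4,0)$. A critical interval has $r=2$ and $i\ge3$, or $r=4$ and $i\ge1$, or $r\ge6$. In every case,

$$(4.3)\qquad 6r+13i\ge30.$$

On each rail, *mark* a smallest set of $A$-edges meeting all critical intervals. By the usual greedy argument for intervals on a line, there are as many disjoint critical intervals as marks.

We now form a multigraph $H$. Its nodes are $\mathcal C$, the set $\mathcal T$ of roots, and one extra node $o$. Map each root to itself. Map every other node of an active rail to its cycle in $\mathcal C$, or to $o$ if it lies on no cycle. The edges of $H$ are as follows.

- Each $B$-edge $e$ with an end on a cycle gives an edge of price $p(e)$ and value $z=1/4$. If its ends have different images, this edge joins the images and stands for patching with $e$. If both ends lie on one cycle $C$, it joins $C$ to $o$ and stands for deleting the lighter adjacent $A$-edge.
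- Each cycle $C$ with only one $A$-edge gives an edge $Co$ of price 1 and value $z=1/2$. It stands for deleting that $A$-edge.
- Each marked $A$-edge on a cycle $C$ gives an edge $Co$ of price 1 and value $z=1/4$. It stands for deleting that $A$-edge.

We check the hypotheses of Theorem 4.1. Roots have degree at most $1/2$. The bound at a node of $\mathcal C$ is the case $|W|=1$, $U=\emptyset$ of (4.1). Also, (4.1) is trivial for $W=\emptyset$.

Let $W\ne\emptyset$, and suppose that its cycles have $r$ $A$-edges, forming $h\ge1$ maximal intervals. Exactly $r+h$ $B$-edges touch these intervals. Let $\ell\le2|U|$ be the number of them incident with a root in $U$. Let $D$ be the total value of the edges of the last two kinds at $W$, and write
$$\frac r4+D=\frac{|W|}2+\sigma .$$
Every cycle contributes at least $1/2$ to the left side. So $\sigma\ge0$, and $\sigma\ge1/4$ unless every cycle of $W$ has exactly two $A$-edges, both unmarked. The left side of (4.1) equals
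$$\frac{r+h-\ell}4+D=\frac{|W|-|U|}2+\sigma+\frac h4+\frac{2|U|-\ell}4 .$$

Thus (4.1) can fail only if $h=1$, $\sigma=0$ and $\ell=2|U|$. In that case the $A$-edges of $W$ form an unmarked closed interval with two edges per cycle. It is not critical, so $(r,i)=(4,0)$ and $|W|=2$. Hence $|U|$ is odd, and both edges at some root touch the interval. The rail therefore has length 9. By (3.2), neither cycle uses two consecutive $A$-edges. So the rail is special, a contradiction.

Apply Theorem 4.1, and make the resulting edge set minimal subject to covering $\mathcal C$. This does not increase its price. Perform the corresponding operations. Their loss is at most their total price, and the degree bounds are respected because each root is used at most once.

Every cycle of $\mathcal C$ loses an edge. By minimality, each added edge meets a cycle $C$ that no other operation touches. It is then the only edge leaving the node set of $C$, so it lies on no cycle. We have obtained a forest.

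By (4.2), this stage is paid for by $10k+10$ credits per active rail, plus 40 per cycle with one $A$-edge, plus 20 per mark. Each rail node pays 10. The rest is paid as follows.

- A cycle with one $A$-edge has at least five inner nodes, holding at least $65\ge40+10$ credits.
- Assign the marks to disjoint critical intervals. The rich nodes and inner nodes of such an interval still hold $6r+13i\ge20+10$ credits, by (4.3).
- These payments use disjoint strings, each with both ends on the rail concerned. Any one of them leaves the last 10 credits needed for that rail. If the rail has no such payment, its four rich nodes still hold 12 credits.

**Stage 2: the other long rails.** We treat these rails one at a time. A poor node belongs to no pair, since the triangles are still untreated. A rail with at most three rich nodes thus has at most one pair, and Lemma 2.2 applies.

On a special rail, consider $M_4=\{01,23,56,78\}$. A cycle would avoid 0, 1 and 4. It could use neither $56$ nor $78$, whose ends include the partners of 1 and 4. It could then not use $23$ either. So $M_4$ creates no cycle. By symmetry neither does $M_5$, and (2.2) applies.

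Each rail of this stage costs at most 40 credits and holds at least 50.

**Stage 3: the triangles.** A *link* is a string consisting of a single edge between two untreated triangles. For every ordinary node of a triangle whose string is not a link, give that triangle 3 more credits. If the string has an inner node, that node pays, at most twice. Otherwise its other end pays: this is a terminal off the rails, or a poor node that has set the credits aside. None of these credits was used earlier.

A triangle of three terminals includes a large one, so it holds at least $12+12+16=40$ credits. Any other triangle holds at least 37 of its own.

Let $vv'$ be a link between the triangles $\{v,u_1,u_2\}$ and $\{v',u_1',u_2'\}$. Call it *free* if adding $u_1u_2$ and $u_1'u_2'$ creates no cycle. We then have two ways to obtain a forest:

- add $u_1u_2$ and $u_1'u_2'$;
- delete $vv'$ and add the paths $u_1,v,u_2$ and $u_1',v',u_2'$.

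Their average loss on the two triangles and the link is $w(vv')/2$. The better one therefore costs at most 40 credits, and at least $74-40=34$ remain. At most four other links cease to be links, and we give 3 credits to the untreated triangle at the end of each. Repeat this operation until no link is free.

Suppose that an untreated triangle $R=\{v,u_1,u_2\}$ now has fewer than 40 credits. Then it has an ordinary node, say $v$, and all its ordinary nodes lie on links. Let $vv'$ lead to $R'=\{v',u_1',u_2'\}$. Since this link is not free, adding $u_1u_2$ and $u_1'u_2'$ creates a cycle.

This cycle cannot contain $u_1u_2$. Otherwise the links at $u_1$ and $u_2$ would end at $u_1'$ and $u_2'$, and $R\cup R'$ would have cut 0, contrary to (3.2). Hence $u_1'$ and $u_2'$ form a pair. They are ordinary and do not lie on links. So $R'$ holds $39+6=45$ credits and has only one link. It gives 3 credits to $R$.

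Every remaining triangle now holds at least 40 credits, and Lemma 2.2 treats these triangles one after another.

The only string edges ever deleted belong to closed strings or are links. The forest is therefore proper. Its loss is at most $\Phi(N)/80$, and every step takes polynomial time. $\Diamond$

We close with two remarks. First, for $n\ge13$ every solution of the subtour elimination relaxation belongs to the initial polytope $Q(N)$. For such $n$, Theorems 1.3 and 1.5 therefore hold with the value of that relaxation in place of the optimum.

Second, we do not claim that $13/80$ is tight, and the algorithm is far slower than Nearest Neighbor. Its error is additive, so it does not improve the ratio $4/5$ for $Max\ TSP$ with unrestricted nonnegative weights.
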